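# A SHARP THRESHOLD FOR RESTORING THE STRONG SECOND-ORDER CONDITION IN PENALIZED MPECS

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a strongly stationary point of a mathematical program with equilibrium constraints (MPEC), a large penalty on the complementarity products converts the branchwise second-order sufficient condition into the ordinary one. We ask whether a penalty with real weights can do the same for the *strong* second-order condition. Under MPEC-LICQ, the answer is expressed through a margin: the least eigenvalue of the reduced branch Hessians, scaled to have unit diagonal. If the margin is at least $2/(\pi+2)\approx0.389$, suitable weights exist, whatever the number of constraints. There are quadratic MPECs with margins arbitrarily close to this value for which no smooth change of the objective off the feasible set succeeds. The same number is a complexity threshold for quadratic MPECs with rational data. Given a fixed lower bound on the margin above the threshold, weights that certify local optimality can be computed in polynomial time. Given any fixed positive bound below it, it is NP-hard to tell a point with at least that margin from a point that is not a local minimizer.

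**Key words.** Complementarity Constraints, Exact Penalty, Strong Regularity, Matrix Completion, Hardness of Approximation

## 1. Introduction

This paper concerns the MPEC

$$
\min_x\ f(x)\quad\text{subject to}\quad g(x)\ge0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge0,
\tag{1.1}
$$

where all functions are $C^2$ on $\mathbb R^n$ and $G,H$ have $m$ components. For $\rho\in\mathbb R^m$, its weighted penalty formulation is

$$
\text{PF}(\rho):\qquad
\begin{array}{l}
\min_x\ f_\rho(x):=f(x)+\sum_{i=1}^m\rho_iG_i(x)H_i(x)\quad\text{subject to}\\[2pt]
g(x)\ge0,\quad h(x)=0,\quad G(x)\ge0,\quad H(x)\ge0.
\end{array}
\tag{1.2}
$$

Ralph and Wright [18] work with two families of second-order conditions. MPEC-SOSC and its strong form, MPEC-SSOSC, test curvature on each branch of the feasible set. RNLP-SOSC and RNLP-SSOSC test it on the larger set of directions that belongs to the relaxed nonlinear program. Their theorem on uniqueness of the Scholtes regularization path [18, Theorem 3.7] requires RNLP-SSOSC. The example

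$$
\min\ (x_1-x_2)^2\quad\text{subject to}\quad 0\le x_1\perp x_2\ge0
$$

shows that MPEC-SSOSC cannot take its place [18, Example 1].

In this example the difficulty is removable. The term $2x_1x_2$ vanishes on the feasible set, and adding it turns the objective into $x_1^2+x_2^2$. For the conditions that are not strong, such a repair always works: MPEC-SOSC implies the usual second-order sufficient condition for PF($\rho$) when the weights are equal and large [18, Theorem 5.1(c)]. We ask the corresponding question for the strong conditions.

> *Does MPEC-SSOSC imply the strong second-order sufficient condition (SSOSC) for PF($\rho$), for some choice of $\rho$?*

At a local minimizer with linearly independent active gradients, SSOSC is equivalent to strong regularity of the KKT system [19, 5]. The question is therefore whether the MPEC has a locally exact penalty formulation that is stable under perturbation of its data.

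In Section 2 we reduce the question to one about a matrix and define a margin $\theta\in(0,1]$ that measures how firmly MPEC-SSOSC holds. Here and below, the MPEC linear independence constraint qualification (MPEC-LICQ) is assumed. Section 3 gives the answer in terms of the constant

$$
\theta^*=\frac{2}{\pi+2}.
$$

Theorem 3.1 shows that suitable real weights exist whenever $\theta\ge\theta^*$. Theorem 3.4 shows that no smaller constant has this property, even if the objective may be altered in any smooth way off the feasible set.

The weights come from a semidefinite program, and they certify local optimality without an enumeration of the branches. Section 4 shows that, unless P = NP, no polynomial-time test can certify local optimality down to a smaller margin (Theorem 4.1).

MPEC-SSOSC continues to be used in local convergence theory; see Nurkanović [17]. Lämmel and Shikhman [14] prove stability of the Scholtes regularization [21] when the multipliers of the active complementarity functions are nonzero, a case in which our question does not arise. The idea of choosing the weights $\rho_i$ by semidefinite programming is due to Bai, Mitchell, and Pang [2], who use it to tighten relaxations of quadratic problems that are already convex.

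Our matrix problem is a positive definite completion problem in which the unspecified entries form a perfect matching. By the chordal graph theorem of Grone et al. [10], completion can fail once there are two unspecified pairs. Blekherman and Shu [4] determine the size of the failure for a class of graphs that includes ours only when there are at most two pairs. To our knowledge, the sharp constant for arbitrarily many pairs is new. The Gaussian averaging by which we obtain it is of the kind used by Nesterov [16] and by Ben-Tal and Nemirovski [3].

Testing local optimality has long been known to be NP-hard [15]. Our reduction locates the margin at which hardness begins. It follows the plan of Guruswami et al. [12] and Briët, Regev, and Saket [6], who encode a formula in a subspace and then apply a central limit theorem. Their soundness argument discards blocks of large norm, which is not possible in an eigenvalue problem. Proposition 4.2 supplies an estimate that includes those blocks.

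Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A vector $z\in\mathbb R^{2k}$ is regarded as a list of pairs $(a_i,b_i)$, and we put

$$
\phi(z)=2\sum_i|a_ib_i|,\qquad \Psi(z)=\sum_i(|a_i|+|b_i|)^2=\|z\|^2+\phi(z).
$$

The function $\Psi^{1/2}$ is a norm, and $\Psi(z)\le2\|z\|^2$.

## 2. Assumptions and Background

**2.1. First-Order Conditions.** Let $x^*$ be feasible for (1.1). A pair $(G_i,H_i)$ is *biactive* if both members vanish at $x^*$. The MPEC Lagrangian is

$$
L(x,\lambda,\mu,\tau,\nu)=f(x)-\lambda^Tg(x)-\mu^Th(x)-\tau^TG(x)-\nu^TH(x).
$$

The point $x^*$ is *strongly stationary* [20] if $\nabla_xL(x^*,\lambda^*,\mu^*,\tau^*,\nu^*)=0$ for multipliers such that $\lambda^*\ge0$, inactive constraints have zero multipliers, and $\tau_i^*,\nu_i^*\ge0$ for every biactive pair.

MPEC-LICQ holds if the gradients of the components of $g,h,G,H$ that vanish at $x^*$ are linearly independent. This is the usual LICQ for PF($\rho$), and it makes the multipliers unique. We assume both properties and write $B$ for $\nabla^2_{xx}L$ at $x^*$ and these multipliers. Gradients without an argument are evaluated at $x^*$.

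**2.2. Second-Order Conditions and the Margin.** Let $J$ index the biactive pairs with $\tau_i^*=\nu_i^*=0$, numbered so that $J=\{1,\dots,k\}$. Let $T$ be the subspace orthogonal to the gradients of

- the components of $h$, and the $g_i$ with $\lambda_i^*>0$;
- the active member of each pair that is not biactive;
- each member of a biactive pair whose multiplier is positive.

Define $\Pi:T\to\mathbb R^{2k}$ by $\Pi s=(\nabla G_i^Ts,\nabla H_i^Ts)_{i\in J}$. By MPEC-LICQ, $\Pi$ is onto. Let

$$
C=\{z\in\mathbb R^{2k}\mid a_ib_i=0,\ i=1,\dots,k\}.
$$

This is a union of $2^k$ coordinate subspaces, one for each branch.

**Definition 2.1.** *RNLP-SSOSC holds if $s^TBs>0$ for all nonzero $s\in T$. MPEC-SSOSC holds if $s^TBs>0$ for all nonzero $s\in T$ with $\Pi s\in C$.*

In [18], a gradient in the second item above is omitted when its multiplier is zero. That version of each condition implies ours. The versions agree when these multipliers are nonzero, as they will be for the objectives $f_\rho$ that we construct.

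For an ordinary nonlinear program, SSOSC asks that the Hessian of the Lagrangian be positive definite on the subspace orthogonal to the gradients of the equality constraints and of the inequality constraints with positive multipliers.

When $k=0$ the conditions of Definition 2.1 coincide, so we take $k\ge1$. Under MPEC-SSOSC, $B$ is positive definite on $\ker\Pi$. We can then define the *reduced Hessian* $Q$, a Schur complement of order $2k$ with positive diagonal, by

$$
z^TQz=\min\{s^TBs\mid s\in T,\ \Pi s=z\}.
$$

For $r\in\mathbb R^k$, let $R(r)$ be the symmetric matrix with $z^TR(r)z=2\sum_ir_ia_ib_i$.

**Definition 2.2.** *Let $Q$ be a symmetric matrix of order $2k$ whose diagonal part $D$ is positive definite. Its* margin *and* penalized margin *are*

$$
\theta(Q)=\min\{z^TQz\mid z\in C,\ z^TDz=1\},\qquad
\theta_{\rm pen}(Q)=\max_{\vartheta,\,r}\{\vartheta\mid Q+R(r)\succeq\vartheta D\}.
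$$

Since $z^TR(r)z=0$ on $C$, we have $\theta_{\rm pen}\le\theta\le1$. Neither quantity changes when $R(r)$ is added to $Q$ or the coordinates are rescaled. By the margin of $x^*$ we mean that of its reduced Hessian. It is positive under MPEC-SSOSC.

Our examples all have the form

$$
\min_z\ \tfrac12z^TQz\quad\text{subject to}\quad0\le a\perp b\ge0.
\tag{2.1}
$$

The origin is strongly stationary with zero multipliers, MPEC-LICQ holds, and the reduced Hessian is $Q$.

**2.3. Reduction to a Matrix Problem.** The next result shows that no smooth extension of $f$ from the feasible set does better than the penalties in (1.2).

**Proposition 2.3.** *Let $x^*$ be strongly stationary and satisfy MPEC-LICQ and MPEC-SSOSC. The following are equivalent.*

*(a) For some $\rho\in\mathbb R^m$, $x^*$ is a KKT point of PF($\rho$) at which SSOSC holds.*

*(b) There is a $C^2$ function $\tilde f$, equal to $f$ at all feasible points of (1.1) near $x^*$, such that $x^*$ is strongly stationary and satisfies RNLP-SSOSC when $\tilde f$ replaces $f$.*

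*(c) $\theta_{\rm pen}(Q)>0$.*

*When they hold, one can take $\tilde f=f_\rho$, with the same $\rho$ in (a) and (b).*

*Proof.* As in [18, (5.2) and (5.4)], replacing $f$ by $f_\rho$ changes the multipliers of $G_i$ and $H_i$ to $\tau_i^*+\rho_iH_i(x^*)$ and $\nu_i^*+\rho_iG_i(x^*)$. It leaves the other multipliers alone and changes $B$ to

$$
B_\rho=B+\sum_{i=1}^m\rho_i\left(\nabla G_i\nabla H_i^T+\nabla H_i\nabla G_i^T\right).
$$

If $s\in T$ and $i\notin J$, one of $\nabla G_i^Ts$ and $\nabla H_i^Ts$ is zero. Hence

$$
s^TB_\rho s=s^TBs+(\Pi s)^TR(\rho_J)\,\Pi s,\qquad s\in T.
$$

It follows that $B_\rho$ is positive definite on $T$ exactly when $Q+R(\rho_J)\succ0$.

The subspace in the SSOSC for PF($\rho$) contains $T$, so (a) implies (c). Given (c), choose $\rho_J$ with $Q+R(\rho_J)\succ0$. For each pair that is not biactive, take $\rho_i$ large enough to make the new multiplier of its active member positive. Set the remaining weights to zero. Then $x^*$ is a KKT point of PF($\rho$), the subspace in its SSOSC equals $T$, and both (a) and (b) follow.

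Finally, assume (b). By MPEC-LICQ there are $C^2$ local coordinates, centered at $x^*$, that include the active constraint functions. In these coordinates the multipliers are partial derivatives of the objective, and the Hessian of the Lagrangian is the Hessian of the objective.

Call a coordinate *movable* if it is neither a component of $h$ nor the active member of a pair that is not biactive. Near the origin, $\tilde f-f$ vanishes on the positive half-axis of each movable coordinate. It also vanishes on the positive quadrant spanned by two movable coordinates, unless they form a biactive pair. Its first and second derivatives in the movable coordinates are therefore zero at the origin, except possibly for the mixed derivatives within biactive pairs.

Thus $f$ and $\tilde f$ have the same $J$ and $T$, and their Hessians differ on $T$ by $(\Pi s)^TR(r)\Pi s$ for some $r$. RNLP-SSOSC for $\tilde f$ now gives $Q+R(r)\succ0$. □

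Write $Q_{a_ib_i}$ for the entry of $Q$ that couples $a_i$ with $b_i$, and similarly for other entries. Any successful weight with $i\in J$ satisfies

$$
|Q_{a_ib_i}+\rho_i|<(Q_{a_ia_i}Q_{b_ib_i})^{1/2}.
\tag{2.2}
$$

So the weights cannot simply be made large, and some of them may have to be negative.

When $k=1$, we always have $\theta=\theta_{\rm pen}=1$, which explains the repair in Section 1. For $k=2$, the familiar four-cycle obstruction to matrix completion appears.

**Example 1.** In (2.1), let $0\le c<1$ and

$$
z^TQz=\|z\|^2-2c\,(a_1a_2+a_1b_2+b_1a_2-b_1b_2).
$$

The margin is $1-c$. Consider the vectors $(a_1,b_1,a_2,b_2)=(\sqrt2,0,1,1)$ and $(0,\sqrt2,1,-1)$. For every $r$, the values of the form $Q+R(r)$ at these two vectors add up to $8(1-\sqrt2c)$. Hence no weights exist if $c\ge1/\sqrt2$. It follows from [4, Theorem 18] that for $k=2$, every margin greater than $1-1/\sqrt2\approx0.293$ is sufficient.

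## 3. Existence of Stabilizing Weights

**3.1. A Sufficient Margin.** The number of branches grows exponentially with $k$, but the margin that is needed stays well below one.

**Theorem 3.1.** *Let $x^*$ be a strongly stationary point of (1.1) that satisfies MPEC-LICQ and MPEC-SSOSC, with margin at least $\theta^*$. Then there is $\rho\in\mathbb R^m$ such that $x^*$ is a local minimizer of PF($\rho$) satisfying LICQ and SSOSC. Moreover, RNLP-SSOSC holds at $x^*$ when $f_\rho$ replaces $f$ in (1.1).*

In particular, the KKT system of PF($\rho$) is strongly regular, and [18, Theorem 3.7] applies to the MPEC with objective $f_\rho$. Since $(1+2/\pi)(1-\theta^*)=1$, the theorem follows from Proposition 2.3 and the next estimate.

**Proposition 3.2.** *For every symmetric $Q$ of order $2k$ with positive diagonal,*

$$
1-\theta_{\rm pen}(Q)\le\Big(1+\frac2\pi\Big)\big(1-\theta(Q)\big).
\tag{3.1}
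$$

*The inequality is strict if $\theta(Q)<1$.*

*Proof.* After rescaling and adding a matrix $R(r)$, we may assume that $Q=I-E$, where the $2\times2$ diagonal block of $E$ belonging to each pair is zero. With $\beta=1-\theta(Q)\ge0$, we have $z^TEz\le\beta\|z\|^2$ on $C$. We first extend this bound to

$$
z^TEz\le\beta\,\Psi(z)\qquad\text{for all }z\in\mathbb R^{2k}.
\tag{3.2}
$$

Fix $z$ and put $s_i=|a_i|+|b_i|$. Independently for each $i$ with $s_i>0$, replace $(a_i,b_i)$ by $(s_i\operatorname{sgn}a_i,0)$ with probability $|a_i|/s_i$, and by $(0,s_i\operatorname{sgn}b_i)$ otherwise. The resulting vector $\tilde z$ lies in $C$, has mean $z$, and satisfies $\|\tilde z\|^2=\Psi(z)$. Because $E$ couples only different pairs, $\mathbb E\,\tilde z^TE\tilde z=z^TEz$. This proves (3.2).

By the minimax theorem,

$$
1-\theta_{\rm pen}(Q)=\min_r\lambda_{\max}(E-R(r))
=\max\{\operatorname{tr}EX\mid X\succeq0,\ \operatorname{tr}X=1,\ X_{a_ib_i}=0\ \text{for all }i\}.
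$$

Let $X$ attain the maximum, and let $z$ be a centered Gaussian vector with covariance $X$. The two members of each pair are uncorrelated, hence independent. Therefore

$$
\mathbb E\,\phi(z)=\frac4\pi\sum_i(X_{a_ia_i}X_{b_ib_i})^{1/2}\le\frac2\pi\operatorname{tr}X=\frac2\pi .
\tag{3.3}
$$

Taking expectations in (3.2) gives (3.1).

Suppose that $\beta>0$ and that equality holds in (3.1). Equality in (3.3) gives $X_{a_ia_i}=X_{b_ib_i}$ for all $i$. Also, (3.2) holds with equality almost surely, and so on the whole range of $X$. Thus $\phi$ agrees with a quadratic form on that range.

Choose $i$ with $X_{a_ia_i}>0$, and let $z'$ and $z''$ be the columns of $X$ indexed by $a_i$ and $b_i$. The $i$th term of $\phi(z'+\epsilon z'')$ is a positive multiple of $|\epsilon|$. Every other term is the absolute value of a polynomial in $\epsilon$, so its right derivative at $0$ is at least its left derivative. The sum is therefore not differentiable at $0$, a contradiction. □

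Combining (3.2) with $\Psi(z)\le2\|z\|^2$ shows that the explicit choice $\rho_i=-Q_{a_ib_i}$, $i\in J$, works whenever the margin exceeds $1/2$.

**3.2. Sharpness of the Threshold.** The following construction turns a subspace on which $\phi$ is large into a matrix that has a good margin and also has directions of negative curvature. It is used again in Section 4.

Let $V\subset\mathbb R^{2\kappa}$ be a subspace with orthogonal projector $P$, and let $\eta\in(0,1)$. Put $K=2(1+\eta)(1+1/\eta)$ and $N=\lceil K/\eta\rceil$. For $z=(z^1,\dots,z^N)$ with $z^j\in\mathbb R^{2\kappa}$ and average $\bar z$, define the matrix $Q=Q(V,\eta)$ of order $2\kappa N$ by

$$
z^TQz=\|z\|^2+N\Big(K\|(I-P)\bar z\|^2-(1+\eta)\|P\bar z\|^2\Big).
\tag{3.4}
$$

**Lemma 3.3.** *The diagonal entries of $Q(V,\eta)$ lie in $(0,1+\eta]$, and the following statements hold.*

*(i) If $z=(y,\dots,y)$ with $y\in V$, then $z^TQz=-\eta\|z\|^2$.*

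*(ii) If $\phi(y)\ge\gamma\|y\|^2$ for all $y\in V$, and $(1+\eta)^2\le1+\gamma$, then*

$$
\theta(Q)\ge\frac1{1+\eta}-\frac{1+\eta}{1+\gamma}.
\tag{3.5}
$$

*Proof.* By (3.4), the diagonal entries lie between $1-(1+\eta)/N>0$ and $1+K/N\le1+\eta$. Part (i) is also immediate from (3.4).

For (ii), the triangle inequality for $\Psi^{1/2}$ gives, for any $y\in\mathbb R^{2\kappa}$,

$$
(1+\gamma)\|Py\|^2\le\Psi(Py)\le(1+\eta)\Psi(y)+2(1+1/\eta)\|(I-P)y\|^2 .
$$

Multiplying by $(1+\eta)/(1+\gamma)$, we obtain

$$
(1+\eta)\|Py\|^2-K\|(I-P)y\|^2\le\frac{(1+\eta)^2}{1+\gamma}\,\Psi(y).
$$

If $z\in C$, convexity yields $N\Psi(\bar z)\le\sum_j\Psi(z^j)=\|z\|^2$. Taking $y=\bar z$, we find that

$$
z^TQz\ge\Big(1-\frac{(1+\eta)^2}{1+\gamma}\Big)\|z\|^2 .
$$

Since $\|z\|^2\ge z^TDz/(1+\eta)$, (3.5) follows. □

The right-hand side of (3.5) tends to $\theta^*$ as $\gamma\to2/\pi$ and $\eta\to0$.

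**Theorem 3.4.** *For every $\theta_0\in(0,\theta^*)$ there is a problem (2.1) whose origin satisfies MPEC-SSOSC with margin at least $\theta_0$, but for which statements (a)–(c) of Proposition 2.3 all fail.*

*Proof.* For $\alpha\in\mathbb R$, let $y(\alpha)\in\mathbb R^{2\kappa}$ have the pairs

$$
\Big(\cos\big(\alpha+\tfrac{\pi i}{2\kappa}\big),\ \sin\big(\alpha+\tfrac{\pi i}{2\kappa}\big)\Big),\qquad i=1,\dots,\kappa.
$$

The multiples of these vectors form a two-dimensional subspace $V$. Comparing a Riemann sum with the mean of $|\sin|$ over a period gives

$$
\frac{\phi(y(\alpha))}{\|y(\alpha)\|^2}=\frac1\kappa\sum_{i=1}^\kappa\Big|\sin\Big(2\alpha+\frac{\pi i}\kappa\Big)\Big|\ge\frac2\pi-\frac\pi\kappa .
$$

By Lemma 3.3(ii), $Q=Q(V,\eta)$ has margin at least $\theta_0$ when $\kappa$ is large and $\eta$ is small.

Let $z$ and $z'$ consist of $N$ copies of $y(0)$ and of $y(\pi/2)$, respectively. In every pair, the products $a_ib_i$ for $z$ and $z'$ are negatives of each other. By Lemma 3.3(i), for every $r$,

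$$
z^T(Q+R(r))z+z'^T(Q+R(r))z'=-\eta(\|z\|^2+\|z'\|^2)<0.
$$

Hence $\theta_{\rm pen}(Q)<0$. □

## 4. Complexity of Certifying a Solution

Theorem 3.4 leaves open the possibility that some other efficient test could verify MPEC-SSOSC, or at least local optimality, at smaller margins. The next result excludes this unless P = NP.

**Theorem 4.1.** *Fix $\theta_0\in(0,1)$. Given a rational symmetric matrix $Q$ of even order with positive diagonal, consider the task of distinguishing between two cases:*

*(I) $\theta(Q)\ge\theta_0$, so that the origin satisfies MPEC-SSOSC and is the unique minimizer of (2.1);*

*(II) the origin is not a local minimizer of (2.1).*

*If $\theta_0>\theta^*$, the task can be solved in polynomial time, and in case (I) rational weights with $Q+R(\rho)\succ0$ can be found in polynomial time. If $\theta_0<\theta^*$, the task is NP-hard.*

**4.1. Subspaces with Spread Blocks.** We use two known facts.

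(F1) There is $\epsilon_0>0$ for which the following problem is NP-hard [8, Proposition 2.1.2]. The input is a formula in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. One must decide whether it is satisfiable or *far from satisfiable*, meaning that every assignment violates at least a fraction $\epsilon_0$ of the clauses.

(F2) There are constants $d_0$ and $\lambda_0>0$ such that, on any finite vertex set, one can construct in polynomial time a multigraph of degree at most $d_0$ that satisfies

$$
\sum_{\text{edges }uv}(c_u-c_v)^2\ge\lambda_0\sum_u(c_u-\bar c)^2
$$

for all real vectors $c$, where $\bar c$ is the mean of $c$. This is the spectral form of the existence of explicit expanders; see [7, Section 2].

For $w\in\mathbb R^{U\times\Sigma}$, we call $w_u\in\mathbb R^\Sigma$ the *block* of $w$ at $u\in U$.

**Proposition 4.2.** *For every $\delta>0$ there are a finite set $\Sigma$ and a polynomial-time algorithm that maps each formula in (F1) to a finite set $U$ and a rational subspace $W\subset\mathbb R^{U\times\Sigma}$ with these properties.*

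*(i) If the formula is satisfiable, some $w\in W$ has a standard basis vector in every block.*

*(ii) If the formula is far from satisfiable, then $\sum_u\|w_u\|_\infty^2\le\delta\|w\|^2$ for all $w\in W$.*

The proof establishes a weak form of (ii) and amplifies it by a tensor power. Enlarging a set before applying an entropy bound is an idea borrowed from the blowing-up method [1], and the cutoff in Step 3 is the usual localization device of spectral theory.

*Proof. Step 1: the construction.* Let $U_0$ be the set of clauses. Index the seven satisfying assignments of each clause by a set $\Sigma_0$. Define a matrix $A$ acting on $\mathbb R^{U_0\times\Sigma_0}$ through two kinds of rows.

- For any two clauses $u,v$, any variable they share, and each truth value, there is a row $\sum_\sigma w_{u\sigma}-\sum_\sigma w_{v\sigma}$. Both sums run over the assignments that give the variable that value.
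- For each edge $uv$ of the graph (F2) on $U_0$, there is a row $\sum_\sigma w_{u\sigma}-\sum_\sigma w_{v\sigma}$, with unrestricted sums.

The entries of $A$ are $0$ or $\pm1$. Each row and column has at most $d=14+d_0$ nonzero entries, so $A$ and its entrywise absolute value $|A|$ have norm at most $d$.

For a constant $\ell$ to be chosen, put $U=U_0^\ell$ and $\Sigma=\Sigma_0^\ell$, and identify $U\times\Sigma$ with $(U_0\times\Sigma_0)^\ell$. Let $A_j$ denote $A$ acting on the $j$th factor, and define

$$
W=\bigcap_{j=1}^\ell\ker A_j .
$$

A satisfying assignment gives a vector in $\ker A$ whose blocks are standard basis vectors. Its $\ell$th tensor power proves (i). From now on, the formula is far from satisfiable.

*Step 2: an estimate for one factor.* We claim that, for an absolute constant $C_1$ and all $w\in\mathbb R^{U_0\times\Sigma_0}$,

$$
\|w\|^2\le C_1\Big(\|Aw\|^2+\sum_u\big(\|w_u\|^2-\|w_u\|_\infty^2\big)\Big).
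\tag{4.1}
$$

Obtain $w'$ from $w$ by keeping one entry of largest magnitude in each block and setting the others to zero. Let $\sigma(u)$ be the position of that entry and $c_u$ its value. Call $u$ *bad* if $\sigma(u)$ disagrees with some $\sigma(v)$ on a shared variable. The clauses that are not bad can be satisfied simultaneously, so at least $\epsilon_0|U_0|$ clauses are bad.

For each bad $u$, take such a clause $v$ and variable, and the truth value given by $\sigma(u)$. The corresponding entry of $Aw'$ is $\pm c_u$, and different bad clauses yield different rows. Including the rows of the second kind, we get

$$
\|Aw'\|^2\ge\sum_{u\text{ bad}}c_u^2+\lambda_0\sum_u(c_u-\bar c)^2 .
$$

On the other hand,

$$
\epsilon_0|U_0|\,\bar c^{\,2}\le2\sum_{u\text{ bad}}c_u^2+2\sum_u(c_u-\bar c)^2,\qquad
\|w'\|^2=|U_0|\,\bar c^{\,2}+\sum_u(c_u-\bar c)^2 .
$$

Hence $\|w'\|\le C_0\|Aw'\|$ for an absolute constant $C_0$, and so

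$$
\|w\|\le C_0\|Aw\|+(C_0d+1)\|w-w'\|.
$$

The sum in (4.1) equals $\|w-w'\|^2$, which proves the claim.

*Step 3: localization.* Take $w\in W$ with $\|w\|=1$. Let $S\subset U\times\Sigma$ contain one position of largest magnitude from each block.

Join two points of $U\times\Sigma$ by an edge if some row of some $A_j$ is nonzero at both. This graph has degree at most $\ell d^2$. For a positive integer $t$, define

$$
\psi(\cdot)=\max\{0,\ 1-\operatorname{dist}(\cdot,S)/t\},\qquad \hat w=\psi w\quad\text{(entrywise)}.
$$

Since $\psi=1$ on $S$,

$$
\sum_u\|w_u\|_\infty^2\le\|\hat w\|^2\le1.
\tag{4.2}
$$

On the support of any row of $A_j$, the function $\psi$ varies by at most $1/t$. Because $A_jw=0$, it follows that $|A_j\hat w|\le|A_j||w|/t$ entrywise. Thus

$$
\|A_j\hat w\|\le d/t.
\tag{4.3}
$$

Each block is adjacent to at most $7\ell d^2$ other blocks and contains one point of $S$. So at most $(1+7\ell d^2)^t$ points of $S$ lie within distance $t$ of a given block. Each of these has at most $(1+\ell d^2)^t$ points within distance $t$ of it. Consequently, every block of $\hat w$ has at most

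$$
M=(8\ell d^2)^{2t}
$$

nonzero entries.

*Step 4: entropy.* Let $(u,\sigma)$ be a random point of $U\times\Sigma$ with probabilities $\hat w_{u\sigma}^2/\|\hat w\|^2$. Write $\operatorname{Ent}$ for Shannon entropy with natural logarithms, and $\sigma_{-j}$ for the components of $\sigma$ other than the $j$th. Every probability vector $p$ satisfies

$$
1-\max_ip_i\le-\ln\max_ip_i\le\operatorname{Ent}(p).
$$

Apply (4.1) to each vector obtained from $\hat w$ by fixing the indices in all factors except the $j$th. Summing over these vectors and using (4.2) and (4.3), we obtain

$$
\|\hat w\|^2\le C_1\Big(\frac{d^2}{t^2}+\operatorname{Ent}(\sigma_j\mid u,\sigma_{-j})\Big).
$$

Conditioning does not increase entropy, so the chain rule gives

$$
\sum_j\operatorname{Ent}(\sigma_j\mid u,\sigma_{-j})\le\sum_j\operatorname{Ent}(\sigma_j\mid u,\sigma_1,\dots,\sigma_{j-1})=\operatorname{Ent}(\sigma\mid u)\le\ln M .
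$$

Averaging over $j$ and using (4.2) again, we conclude that

$$
\sum_u\|w_u\|_\infty^2\le C_1\Big(\frac{d^2}{t^2}+\frac{2t\ln(8\ell d^2)}{\ell}\Big).
$$

Choose first $t$ and then $\ell$ so large that the right-hand side is at most $\delta$. Both depend only on $\delta$, so the construction takes polynomial time. □

**4.2. Proof of Theorem 4.1.** Suppose first that $\theta_0>\theta^*$. By (3.1), there is a rational constant $\epsilon>0$ such that $\theta_{\rm pen}(Q)\ge2\epsilon$ in case (I). Consider the convex set

$$
\{r\mid Q+R(r)\succeq\epsilon D\}.
$$

By (2.2), it lies in the box $\|r\|_\infty\le2\|Q\|$. It is empty in case (II), and in case (I) it contains a ball of radius $\epsilon\min_jD_{jj}$. Gaussian elimination provides a separation oracle, so the ellipsoid method [11] decides between the cases in polynomial time and returns a rational point in case (I).

Now suppose that $\theta_0<\theta^*$. Choose $\gamma<2/\pi$ and a rational $\eta\in(0,1)$ such that $(1+\eta)^2\le1+\gamma$ and the right-hand side of (3.5) is at least $\theta_0$. Let $c_0$ be the constant of Lemma A.1. Choose first $p\le1/2$, with $1/p$ an integer, and then $\delta>0$, so that

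$$
\frac{2/\pi-\sqrt{2p}-2c_0\sqrt{\delta/(p(1-p))}}{(1+\sqrt{2p})^2}\ge\gamma .
\tag{4.4}
$$

Given a formula, form $W\subset\mathbb R^{U\times\Sigma}$ as in Proposition 4.2.

Let $\xi_\sigma$ and $\zeta_\sigma$, for $\sigma\in\Sigma$, be independent $\{0,1\}$-valued random variables with mean $p$. They can be realized on a set $\Omega$ of constant size with the uniform distribution. For $w\in W$ and $u\in U$, put

$$
a_u=\sum_\sigma w_{u\sigma}\,\xi_\sigma,\qquad b_u=\sum_\sigma w_{u\sigma}\,(1-\xi_\sigma)\zeta_\sigma .
$$

Let $y(w)$ be the vector with pairs $(a_u(\omega),b_u(\omega))$, indexed by $(u,\omega)\in U\times\Omega$, and let $V=\{y(w)\mid w\in W\}$. The reduction outputs $Q(V,\eta)$. This matrix is rational and can be computed in polynomial time.

If the formula is satisfiable, take $w$ from Proposition 4.2(i). For each $u$ we have $(a_u,b_u)=(\xi_\sigma,(1-\xi_\sigma)\zeta_\sigma)$ for some $\sigma$. Thus $y(w)$ is nonzero, nonnegative, and complementary. By Lemma 3.3(i), the objective of (2.1) is negative along a feasible ray from the origin, and case (II) holds.

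If the formula is far from satisfiable, take any $w\in W$ and set

$$
s_u^2=\mathbb E\,a_u^2=p(1-p)\|w_u\|^2+p^2\Big(\sum_\sigma w_{u\sigma}\Big)^2,\qquad s^2=\sum_us_u^2 .
$$

The variable $b_u'=\sum_\sigma w_{u\sigma}\zeta_\sigma$ is an independent copy of $a_u$, and

$$
\mathbb E(b_u'-b_u)^2=p^2(1-p^2)\|w_u\|^2+p^4\Big(\sum_\sigma w_{u\sigma}\Big)^2\le2p\,s_u^2 .
$$

The Cauchy–Schwarz inequality and Lemma A.1 then give

$$
\mathbb E|a_ub_u|\ge(\mathbb E|a_u|)^2-\sqrt{2p}\,s_u^2\ge\Big(\frac2\pi-\sqrt{2p}\Big)s_u^2-2c_0s_u\|w_u\|_\infty .
\tag{4.5}
$$

The triangle inequality gives

$$
\mathbb E(a_u^2+b_u^2)\le2(1+\sqrt{2p})^2s_u^2 .
\tag{4.6}
$$

By Proposition 4.2(ii) and the bound $s^2\ge p(1-p)\|w\|^2$,

$$
\sum_us_u\|w_u\|_\infty\le s\sqrt\delta\,\|w\|\le s^2\sqrt{\delta/(p(1-p))}.
$$

Summing (4.5) and (4.6) over $u$ and using (4.4), we find that $\phi(y(w))\ge\gamma\|y(w)\|^2$. Lemma 3.3(ii) shows that case (I) holds. The theorem now follows from (F1). □

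## 5. Conclusions

Under MPEC-LICQ, a branchwise margin of $2/(\pi+2)$ guarantees a weighted penalty formulation that is strongly regular at a strongly stationary point. The constant cannot be reduced by any other smooth extension of the objective. Unless P = NP, it cannot be reduced by any other polynomial-time certificate of local optimality either. In the language of approximation, the semidefinite program for $\theta_{\rm pen}$ estimates $1-\theta$ within the factor $1+2/\pi$, and achieving any smaller constant factor is NP-hard.

These are worst-case statements. A particular problem with a smaller margin may still admit weights, and Proposition 2.3 says exactly when it does. We have not determined the best threshold for a fixed $k\ge3$. The weights also depend on the Hessian at $x^*$, so using them in an algorithm would require estimating them along the iterates.

## Appendix A. A Bound on Absolute Moments

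We use the following form of the mean central limit theorem [9]. There is an absolute constant $c_0$ such that, for independent centered random variables $Y_\sigma$ with total variance $v^2>0$ and any 1-Lipschitz function $F$,

$$
\Big|\mathbb E\,F\Big(\sum_\sigma Y_\sigma\Big)-\mathbb E\,F(vZ)\Big|\le c_0v^{-2}\sum_\sigma\mathbb E|Y_\sigma|^3,
\tag{A.1}
$$

where $Z$ is standard normal.

**Lemma A.1.** *Let $a=\sum_\sigma w_\sigma\xi_\sigma$ be a finite sum in which the $\xi_\sigma$ are independent and $\{0,1\}$-valued with mean $p\in(0,1)$. With $s^2=\mathbb E\,a^2$ and $s\ge0$,*

$$
(\mathbb E|a|)^2\ge\frac2\pi s^2-2c_0s\|w\|_\infty .
$$

*Proof.* We may assume that $w\ne0$. Let $\mu$ and $v^2$ be the mean and variance of $a$. Apply (A.1) with $Y_\sigma=w_\sigma(\xi_\sigma-p)$ and $F=|\mu+\cdot\,|$. Since $|Y_\sigma|\le\|w\|_\infty$, we obtain

$$
\mathbb E|a|\ge\mathbb E|\mu+vZ|-c_0\|w\|_\infty .
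$$

The function $\chi(x)=\mathbb E|x+vZ|$ is even. Its second derivative is twice the density of $vZ$, which decreases on $[0,\infty)$. Hence $\chi'(x)/x$ decreases for $x>0$, and $x\mapsto\chi(\sqrt x)$ is concave. If $Z'$ is an independent copy of $Z$, Jensen's inequality gives

$$
\chi(\mu)\ge\mathbb E\,\chi(|\mu Z'|)=\mathbb E|\mu Z'+vZ|=\sqrt{2/\pi}\;s .
$$

Thus $\mathbb E|a|\ge\sqrt{2/\pi}\,s-c_0\|w\|_\infty$. If the right-hand side is nonnegative, squaring gives the result. Otherwise the asserted lower bound is negative, and there is nothing to prove. □

## References

[1] R. Ahlswede, P. Gács, and J. Körner (1976). Bounds on conditional probabilities with applications in multi-user communication, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **34**, 157–177.

[2] L. Bai, J. E. Mitchell, and J.-S. Pang (2014). Using quadratic convex reformulation to tighten the convex relaxation of a quadratic program with complementarity constraints, *Optimization Letters*, **8**, 811–822.

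[3] A. Ben-Tal and A. Nemirovski (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty, *SIAM Journal on Optimization*, **12**, 811–833.

[4] G. Blekherman and K. Shu, Sums of squares and sparse semidefinite programming, arXiv:2010.11311, 2020.

[5] J. F. Bonnans and A. Sulem (1995). Pseudopower expansion of solutions of generalized equations and constrained optimization problems, *Mathematical Programming*, **70**, 123–148.

[6] J. Briët, O. Regev, and R. Saket, Tight hardness of the non-commutative Grothendieck problem, arXiv:1412.4413, 2014.

[7] I. Dinur (2007). The PCP theorem by gap amplification, *Journal of the ACM*, **54**, Article 12.

[8] U. Feige (1998). A threshold of ln n for approximating set cover, *Journal of the ACM*, **45**, 634–652.

[9] L. Goldstein (2010). Bounds on the constant in the mean central limit theorem, *Annals of Probability*, **38**, 1672–1689.

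[10] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz (1984). Positive definite completions of partial Hermitian matrices, *Linear Algebra and its Applications*, **58**, 109–124.

[11] M. Grötschel, L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*, Springer.

[12] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu (2016). Bypassing UGC from some optimal geometric inapproximability results, *ACM Transactions on Algorithms*, **12**, Article 6.

[14] S. Lämmel and V. Shikhman, On stability of the Scholtes regularization for mathematical programs with complementarity constraints, arXiv:2501.07383, 2025.

[15] K. G. Murty and S. N. Kabadi (1987). Some NP-complete problems in quadratic and nonlinear programming, *Mathematical Programming*, **39**, 117–129.

[16] Yu. Nesterov (1998). Semidefinite relaxation and nonconvex quadratic optimization, *Optimization Methods and Software*, **9**, 141–160.

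[17] A. Nurkanović, Local convergence results for sequential quadratic programming with complementarity constraints, arXiv:2604.18192, 2026.

[18] D. Ralph and S. J. Wright (2004). Some properties of regularization and penalization schemes for MPECs, *Optimization Methods and Software*, **19**, 527–556.

[19] S. M. Robinson (1980). Strongly regular generalized equations, *Mathematics of Operations Research*, **5**, 43–62.

[20] H. Scheel and S. Scholtes (2000). Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity, *Mathematics of Operations Research*, **25**, 1–22.

[21] S. Scholtes (2001). Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM Journal on Optimization*, **11**, 918–936.
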